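\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}

\title{The Compute--Serial Runtime Frontier of Robust Linear Regression\\ for Arbitrary Optimizers and Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum turns larger batches into fewer serial steps until it reaches the accelerated rate, where it saturates. For least squares the saturation is a property of the optimizer, since a Newton step removes it. We show that it becomes a property of the problem once the square loss is replaced by a robust loss, such as the log-cosh, Huber or absolute loss.

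We allow every optimizer that sees the data through batch averages, formalized as statistical queries, and we let it output an \emph{arbitrary} predictor. Its task is to match the risk of a linear model in dimension $d$ up to $\eps=1/\kappa$. We prove that at batch sizes up to about $d^{k+1}$ it needs $\widetilde\Omega(\kappa^{1/(3k-1)})$ serial steps, even for isotropic covariates. Consequently, for the log-cosh and Huber losses, Nesterov momentum is optimal at batch sizes between about $d$ and $d^2$. For the log-cosh loss we also give a higher-order method that matches the lower bound up to a constant factor in the exponent: when $d\ge\kappa$, compute $d^{k}$ per step buys serial runtime $\kappa^{\Theta(1/k)}$. No choice of optimizer or architecture reaches subpolynomial serial runtime with polynomial compute.
\end{abstract}

\section{Introduction}

Data parallelism shortens training by spending more compute in each step. The returns diminish beyond a critical batch size, and that batch size depends on the optimizer~\cite{shallue,zhang}. Morwani, Meterez, Nair and Kakade~\cite{morwani} study this tradeoff for heavy ball and accelerated SGD in Gaussian linear regression. Their lower bounds for both methods flatten at $\sqrt\kappa$ serial steps, where $\kappa$ is the condition number. Any further increase of the batch is wasted.

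This leaves open whether a better optimizer could put the wasted compute to use. Experiments suggest that it can: Abreu et al.~\cite{abreu} report that full Gauss--Newton cuts the number of pretraining steps by a factor of $5.4$ at large batch sizes, and they ask for the limits of such methods. One could go further, by using higher derivatives or by training a larger model than the task requires. We ask how far all of these options can go together. \emph{How few serial steps can a given amount of compute buy, if both the optimizer and the model are free?}

Least squares cannot answer this question. Its risk is determined by second moments, so one large batch suffices. We keep the linear model and change only the loss, to one that grows linearly for large residuals. In this setting the frontier is nontrivial at every polynomial compute budget, and we determine its shape.

\subsection{Contributions}

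In each serial step, an optimizer names $Q$ bounded functions of an example and receives their means up to error $B^{-1/2}$, the accuracy of a batch of size $B$. It may do any computation between steps. After $T$ steps it outputs a function of $x$, whose risk should be within $\eps$ of that of a unit-norm linear model. We write
\[
\kappa:=1/\eps .
\]
This is the effective condition number of the problem: for a smooth loss, gradient descent takes $O(\kappa)$ steps and Nesterov momentum takes $O(\sqrt\kappa)$. Table~\ref{tab:main} summarizes the results.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Optimizer & Batch-size regime & Serial runtime & Reference\\
\midrule
Nesterov momentum & $B\gg d$ & at most $\kappa^{1/2}$ & Corollary~\ref{cor:plateau}\\
Method of order $2k$ & $B\gg d^{2k}$ & at most $\kappa^{1/(2k-1)}$ & Theorem~\ref{thm:upper}\\
\midrule
Any, with any model & $B\ll d^{2}$ & at least $\kappa^{1/2}$ & Theorem~\ref{thm:lower}\\
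Any, with any model & $B\ll d^{3}$ & at least $\kappa^{1/5}$ & Theorem~\ref{thm:lower}\\
Any, with any model & $B\ll d^{k+1}$ & at least $\kappa^{1/(3k-1)}$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{Serial runtime of log-cosh regression. The batch-size column suppresses powers of $\kappa$, and both columns suppress logarithms. The lower bounds also hold for the Huber and absolute losses.}
\label{tab:main}
\end{table}

Our main result is the lower bound.

\begin{center}
\textbf{With polynomial compute, serial runtime is polynomial for every optimizer and every model.}
\end{center}

Allowing every model is the main difficulty. It is not enough to hide the weights of the best linear predictor, because a nonlinear predictor may match its risk without ever finding them. Our instances keep the best linear model out of reach and also leave almost nothing else to learn. The first consequence concerns the range of batch sizes just above saturation.

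\begin{center}
\textbf{From batch size $d$ to batch size $d^2$, nothing improves on momentum.}
\end{center}

At sufficiently large batch sizes the serial runtime does fall again, and higher-order methods achieve the optimal form of the tradeoff. For $d$ polynomial in $\kappa$, and down to polylogarithmic $T$, the frontier is
\[
\log(\text{compute})\cdot\log T\ \asymp\ \log d\cdot\log\kappa .
\]
In particular, polylogarithmic serial runtime costs $d^{\Theta(\log d/\log\log d)}$ compute.

\section{Related Work}

\paragraph{Momentum and batch size.}
Acceleration with noisy gradients in least squares is studied in~\cite{jain,kidambi,yarotsky}, and its dependence on the batch size in~\cite{morwani}. The lower bounds in this line of work concern specific update rules.

\paragraph{Parallel and higher-order oracles.}
Polynomial lower bounds on rounds are known for methods that query a convex function at many points in parallel~\cite{nemirovski,woodworth,bubeck}, and for methods that query higher derivatives~\cite{ass}. Those methods see the objective only through a local oracle, and they must return a point of its domain. Here the optimizer may average any function of the data and may leave the model class. Our exponent $1/(3k-1)$ coincides with that of Arjevani, Shamir and Shiff~\cite{ass} for derivatives of order $2k-1$. For classification with margin $\gamma$, Long and Servedio~\cite{long} obtain parallel time $\widetilde O(1/\gamma)$ using momentum, and ask whether polynomial work allows polylogarithmic time. Karmarkar, O'Carroll and Sidford~\cite{karmarkar} obtain depth $\widetilde O(\gamma^{-2/3})$. We answer the analogous question for robust regression negatively, for statistical query algorithms.

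\paragraph{Rounds of statistical queries.}
Our model is that of Kearns~\cite{kearns}, in which Feldman, Guzm\'an and Vempala~\cite{fgv} implement the standard methods of convex optimization. The closest earlier lower bound is due to Dagan and Feldman~\cite{dagan}, following~\cite{smith,daniely}. They show that learning linear models in \emph{one} round has exponential cost, and they leave open whether a small number of rounds suffices. Theorem~\ref{thm:lower} shows that for linear models with a convex loss, at polynomial cost, it does not.

\paragraph{Techniques.}
The lower bound uses a chain of differences, as in Nesterov's worst-case quadratic~\cite{nesterov}. Each link is hidden by the moment-matching construction of Diakonikolas, Kane and Stewart~\cite{dks}, including their Legendre correction. Our high-moment analysis of a random hidden direction is in the spirit of~\cite{dkrs}. The new ingredient is the way the labels are attached to the chain. The upper bound adapts known tools: the contracting-point method of Doikov and Nesterov~\cite{doikov} and the convex regularized Taylor model of~\cite{tensor}.

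\paragraph{Scope of the bounds.}
All bounds are finite-dimensional. As usual for statistical queries, the optimizer must tolerate any errors of size $B^{-1/2}$. This covers every method whose guarantee relies only on the accuracy of its batch averages. It excludes methods that read individual examples, or that decode them from the low-order bits of an average~\cite{abbe}. Some restriction of this kind is unavoidable when computation between steps is free, since one could otherwise minimize the empirical risk of a single batch.

\section{Background and Preliminaries}

\paragraph{Definitions.}
The letter $C$ denotes a sufficiently large universal constant, and $\lesssim$ hides such constants. We write $\clip$ for the projection of $\R$ onto $[-1,1]$. Throughout, $d\ge2$ and $\kappa=1/\eps\ge10$. A loss $\ell:\R\to\R$ is \emph{robust} if, for some constant $c_\ell$,
\begin{equation}\label{eq:robust}
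0\le \ell(r)-|r|-c_\ell\le e^{-|r|}\qquad\text{for all }r .
\end{equation}
Examples are $\log\cosh r$, the Huber loss with threshold $1$, and $|r|$. The risk of a predictor $f:\R^d\to\R$ is $\Risk(f)=\E\,\ell(f(x)-y)$, and $\Risk(w)$ is the risk of $x\mapsto\ip wx$.

An \emph{instance} is a distribution of $(x,y)\in\R^d\times\R$ with $\E|y|<\infty$, together with a vector $w^*$, such that
\[
H:=\E[xx^\top]\preceq I,\qquad \|w^*\|\le1,\qquad
\big(\E|\ip{w^*}{x}|^q\big)^{1/q}\le\sqrt q\quad\text{for all }q\ge2 .
\]
Thus the reference model has sub-Gaussian predictions. We do not assume that it is well specified.

\paragraph{Optimizers.}
A \emph{$(T,B,Q)$-optimizer} is a randomized algorithm that runs for $T\ge1$ steps. In each step it chooses at most $Q$ measurable queries $\psi:\R^d\times\R\to[-1,1]$, based on the answers from earlier steps. For each query it receives a number within $B^{-1/2}$ of $\E\psi(x,y)$, where $B\ge1$. It then outputs a measurable function $\hat f$. It \emph{succeeds} if, on every instance and for every admissible rule of answering,
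\[
\Risk(\hat f)\le\Risk(w^*)+\eps
\]
with probability at least $1/2$. We write $T^*(B,Q)$ for the least $T$ at which some optimizer succeeds. The compute is $TBQ$, the number of per-example evaluations.

The queries may be the coordinates of a per-example gradient, Hessian, Gauss--Newton matrix or Kronecker factor of any network, scaled to lie in $[-1,1]$. For the upper bounds we use the following fact, which comes from Kashin's representation of vectors.

\begin{proposition}[\cite{fgv}]\label{prop:mean}
Let $\Phi(x,y)\in\R^N$ satisfy $\|\Phi\|\le D$. A single step with $2N$ queries yields an estimate of $\E\Phi$ with Euclidean error at most $CDB^{-1/2}$.
\end{proposition}

\section{Serial Runtime Bounds}

\subsection{Arbitrary Optimizers and Models}

\begin{theorem}[Serial runtime lower bound]\label{thm:lower}
Let $\ell$ be a robust loss, let $k\ge1$ be an integer, and put $L=\log(dBQ\kappa)$. If
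\begin{equation}\label{eq:budget}
B\le\kappa^{-26}\Big(\frac{d}{CL^2}\Big)^{k+1},
\end{equation}
then
\[
T^*(B,Q)\ \gtrsim\ \frac{\kappa^{1/(3k-1)}}{k^4\log^{3/2}(B\kappa)} .
\]
This holds already for instances with $H=I$, $\ip{w^*}{x}\sim\mathcal N(0,1)$ and $|y|=\log(4\kappa)$, in which $x$ has the same moments as $\mathcal N(0,I)$ up to order $2k+1$.
\end{theorem}

The number of queries, and hence the size of the model being trained, enters only through $\log Q$.

Here is the idea of the proof. The covariates have $J$ blocks, with hidden directions $v_1,\dots,v_J$, and $w^*$ is proportional to $(v_1,\dots,v_J)$. The label is slightly correlated with the last direction, and this gives $w^*$ its advantage. For each $j<J$ we add a correlation of the same size with the direction $v_j-v_{j+1}$. The sum telescopes, so that low-order statistics show only $v_1$.

The added correlations are carried by rare examples that are very large along $v_j-v_{j+1}$. These examples do not affect $w^*$, which is orthogonal to every such direction. They are also of little use to any other predictor, because a robust loss limits the gain from a single example. Finally, we match moments so that, until $v_j$ is known, the $j$-th family of rare examples looks like a weak linear signal spread over all of the data. Each step therefore exposes one link. The optimizer finds that the signal it had just located sits on a negligible set, and that the remainder points to the next block. Appendix~\ref{app:lower} contains the proof.

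The theorem also applies to truly random data if communication is limited. Suppose that each of $N$ fresh examples is reduced to a $b$-bit message, by a map that may depend on the messages of earlier steps. Query the probability of every possible message, and sample from any distribution consistent with the answers. With $Q=N2^b$ and $B=36N^24^b$, this simulates the protocol in the same number of steps, up to total variation $1/6$. The lower bound thus holds, with these values of $B$ and $Q$, for all such protocols that succeed with probability $2/3$.

For $k=1$ the lower bound meets the accelerated rate.

\begin{corollary}[Optimality of momentum after saturation]\label{cor:plateau}
Let $\ell$ be the log-cosh or Huber loss. If $Q\ge2d$ and $C\kappa^4d\le B\le\kappa^{-26}\big(d/(CL^2)\big)^2$, then
\[
\frac{\sqrt\kappa}{\log^{3/2}(B\kappa)}\ \lesssim\ T^*(B,Q)\ \lesssim\ \sqrt\kappa ,
\]
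and Nesterov momentum attains the upper bound.
\end{corollary}

\subsection{Higher-Order Methods}

The rare examples above become visible in moments of high enough order. A method that estimates such moments can take longer steps.

\begin{theorem}[Serial runtime upper bound]\label{thm:upper}
Let $\ell=\log\cosh$ and let $k\ge1$ be an integer. If $Q\ge4d^{2k}$ and $B\ge\kappa^4(Cd\kappa^2)^{2k}$, then
\[
T^*(B,Q)\ \lesssim\ \sqrt k\,\kappa^{1/(2k-1)}\log\kappa .
\]
\end{theorem}

The two theorems together give the frontier.

\begin{corollary}[The frontier]\label{cor:frontier}
Let $\ell=\log\cosh$ and $d\ge\max\{\kappa,C\}$. For every integer $k$ with $12\le k\le\log d$,
\[
\frac{\kappa^{1/(19k)}}{\log^7d}\ \lesssim\ T^*(d^k,d^k)\ \lesssim\ \kappa^{24/k}\log^2d .
\]
\end{corollary}

Theorem~\ref{thm:upper} and both corollaries are proved in Appendix~\ref{app:upper}.

\paragraph{The price of serial runtime.}
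Below the critical batch size, doubling the batch halves the number of steps. Corollary~\ref{cor:plateau} shows that after saturation the batch can grow by a factor of almost $d$ while saving at most logarithmic factors. Corollary~\ref{cor:frontier} describes what happens later: dividing the exponent of the serial runtime by $k$ requires raising the compute to a power of order $k$. If $\kappa\le d\le\kappa^{O(1)}$, then $k\asymp\log d/\log\log d$ is necessary and sufficient for polylogarithmic $T$.

\section{Discussion and Conclusions}

Robust linear regression has a serial cost that belongs to the problem itself. Among methods based on batch averages, better optimizers and larger models can reduce that cost only along the curve $T=\kappa^{\Theta(1/k)}$ at compute $d^k$.

Several questions remain. We do not determine the constant in the exponent. For $d\gg\kappa$ and $B=d^k$, our bounds place the exponent between about $1/(3k)$ and $1/k$. The matching upper bound uses the smoothness of log-cosh, and the Huber and absolute losses could be harder. The lower bound extends to the hinge loss (Appendix~\ref{app:proof}), but it relies on misspecified labels and on a region where the loss is almost affine. It does not cover cross-entropy, which we consider the most interesting next case.

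\appendix

\section{Lower Bound Analysis}\label{app:lower}

Let $\phi$ be the standard Gaussian density, $G$ a standard Gaussian variable, and $U_a$ the uniform density on $[-a,a]$.

\subsection{Constructing One Link}

\begin{lemma}[A rare event that imitates a linear signal]\label{lem:link}
Let $K\ge4k$ and $\Lambda\ge1$, and put
\[
\mu=(10K)^{-2k},\qquad m=\frac{\mu K}{300k^4\Lambda}.
\]
There are a probability density $A$ and a function $b$ on $\R$ with the following properties.
\begin{enumerate}
\item Both $A-\phi$ and $b$ are supported in $[-K,K]$ and have $L^1$ and $L^\infty$ norms at most $1$.
\item For every polynomial $p$ of degree at most $2k+1$, we have $\int pA=\E p(G)$ and $\int pb=m\,\E[Gp(G)]$.
\item $|b|\le A/\Lambda$ and $\int|b|\le\mu/\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_l$ be the Legendre polynomials. The functions $\sqrt{2l+1}\,P_l(\cdot/a)$ are orthonormal for $U_a$. On $[-1,1]$ we have $|P_l|\le1$ and $|P_l'|\le l^2$. We also use Chebyshev's growth bound: a polynomial of degree at most $l$ that is bounded by $1$ on $[-1,1]$ is bounded by $\max\{1,2|z|\}^l$ on $\R$.

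Define
\[
c(z)=\sum_{l\le2k}(2l+1)\Big(\int P_lU_K\Big)P_l(z),\qquad A=\phi+\mu U_K-\mu\,c\,U_1 .
\]
By orthonormality, $cU_1$ and $U_K$ have equal moments up to order $2k$. Both are even, so their moments of order $2k+1$ agree as well. On $[-1,1]$,
\[
\mu|c|\le\mu(2k+1)^2(2K)^{2k}=(2k+1)^2\,5^{-2k}\le0.36 .
\]
Hence $\mu|c|U_1\le0.18<\phi(1)$. It follows that $A$ is a probability density, that $A\ge\mu U_K$, and that $A-\phi$ satisfies item~1.

Next define
\[
r(z)=\frac1K\sum_{l\le2k+1}(2l+1)\,\E[P_l'(G/K)]\,P_l(z/K),\qquad b=m\,r\,U_K .
\]
Orthonormality and Gaussian integration by parts give $\int p\,rU_K=\E p'(G)=\E[Gp(G)]$ whenever $\deg p\le2k+1$. The growth bound gives
\[
\E|P_l'(G/K)|\le l^2\Big(1+\big(2\sqrt{2k+1}/K\big)^{2k+1}\Big)\le2l^2 .
\]
Thus $|r|\le2(2k+2)^2(2k+1)^2/K\le300k^4/K$ on $[-K,K]$. So $|b|\le(\mu/\Lambda)U_K$, which gives the remaining claims.
\end{proof}

\subsection{The Hard Instance}

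\paragraph{Parameters.}
Set
\[
Y=\log(4\kappa),\quad \tau=\frac{\eps^2}{\sqrt B},\quad \Lambda=2\log\frac5\tau,\quad
J=\Big\lfloor\frac{(\kappa/\Lambda)^{1/(3k-1)}}{48000\,k^4Y}\Big\rfloor,\quad K=4800\,k^4YJ^{3/2}.
\]
We will show that no optimizer with $T<J$ succeeds. Since $T\ge1$, this gives $2T^*\ge J+1$, which is the bound of Theorem~\ref{thm:lower}. We may therefore assume $J\ge2$.

Take $\mu,m,A,b$ from Lemma~\ref{lem:link}. Since $2k\le3k-1$, the choice of $J$ gives
\[
\mu J=(48000\,k^4Y)^{-2k}J^{1-3k}\ge\eps\Lambda ,
\]
and hence
\begin{equation}\label{eq:Delta}
\Delta:=\frac{m}{2\sqrt J}=\frac{8YJ\mu}{\Lambda}\ge8\eps .
\end{equation}
From $J\le K$ we get $J\mu\le0.01$, $m\sqrt J\le1$ and $\Lambda m\le1$. We also get $\eps\le\mu J\le K^{1-2k}$, so that $K^{k+1}\le\kappa^2$.

Let $n=\lfloor d/J\rfloor$ and $\tau_0=\tau/(180J)$. Let $q$ be the least even integer with $q\ge JK^2+\log(10d^2Q)$. We claim that $J\le d$ and
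\begin{equation}\label{eq:n}
n\ge4qK^6\log(1/\tau_0)\,(3/\tau_0^2)^{1/(k+1)} .
\end{equation}
Since $J\le\kappa$, we have $3/\tau_0^2\le10^5B\kappa^6$ and $\log(1/\tau_0)\lesssim L$. Also $q\lesssim JK^2L$. Both claims therefore hold once $d\ge CL^2J^2K^8(B\kappa^6)^{1/(k+1)}$. This follows from~\eqref{eq:budget}, because $J^2K^8\le K^{10}\le\kappa^{20/(k+1)}$.

\paragraph{Covariates.}
The instance is indexed by unit vectors $v_1,\dots,v_J\in\R^n$. It is built from latent vectors $\xi_1,\zeta_1,\dots,\xi_J,\zeta_J\in\R^n$ and $x_0\in\R^{d-Jn}$. For $j<J$ write
\[
g_j=(\xi_j,\zeta_{j+1}),\qquad u_j=\frac{(v_j,-v_{j+1})}{\sqrt2},\qquad Z_j=\ip{u_j}{g_j},
\]
and put $Z_J=\ip{v_J}{\xi_J}/\sqrt2$.

The vectors $x_0,\zeta_1,g_1,\dots,g_{J-1},\xi_J$ are independent, and $x_0,\zeta_1,\xi_J$ are standard Gaussian. For $j<J$, the coordinate $Z_j$ has density $A$, and the component of $g_j$ orthogonal to $u_j$ is an independent standard Gaussian. Set
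\[
x=\Big(\frac{\xi_1+\zeta_1}{\sqrt2},\dots,\frac{\xi_J+\zeta_J}{\sqrt2},\,x_0\Big),\qquad
w^*=\frac{(v_1,\dots,v_J,0)}{\sqrt J}.
\]
By Lemma~\ref{lem:link}, $x$ has the moments of $\mathcal N(0,I)$ up to order $2k+1$. In particular $H=I$.

The prediction $S=\ip{w^*}{x}$ depends on $g_j$ only through the direction $(v_j,v_{j+1})$, which is orthogonal to $u_j$. Hence $S\sim\mathcal N(0,1)$, it is independent of $(Z_1,\dots,Z_{J-1})$, and $\E[SZ_J]=1/(2\sqrt J)$.

\paragraph{Labels.}
Let $\beta=b/A$ and
\[
\theta=\sum_{j<J}\beta(Z_j)+mZ_J .
\]
Given the latent vectors, draw $\sigma\in\{\pm1\}$ with mean $\clip(\theta)$, and set $y=\sigma Y$.

\begin{lemma}[Risk of the linear model]\label{lem:comparator}
We have $\big(\E(\theta-\clip\theta)^2\big)^{1/2}\le\tau/2$ and $\Risk(w^*)\le c_\ell+Y-\Delta+2\eps$.
\end{lemma}

\begin{proof}
For $j<J$, the variable $\Lambda|\beta(Z_j)|$ lies in $[0,1]$ and has mean at most $\mu$. So $\E e^{\Lambda|\beta(Z_j)|}\le1+2\mu$. Also $\E e^{\Lambda m|Z_J|}\le\E e^{|G|}\le4$. By independence, $\E e^{\Lambda|\theta|}\le4e^{2J\mu}\le5$. Since $s^2\le e^{\Lambda s}$ for $s\ge0$,
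\[
\E(|\theta|-1)_+^2\le5e^{-\Lambda}=\tau^2/5 .
\]
This is the first claim. It implies $\E[\sigma S]\ge\E[\theta S]-\tau/2=\Delta-\tau/2$.

For all real $r$ we have $|r|+e^{-|r|}\le r+e^{-r}$. Applying this and~\eqref{eq:robust} with $r=Y-\sigma S$ gives
\begin{equation}\label{eq:lossup}
\ell(S-y)\le c_\ell+Y-\sigma S+e^{-Y}e^{|S|}.
\end{equation}
The last term has mean at most $4e^{-Y}=\eps$, and $\tau/2\le\eps$.
\end{proof}

\subsection{Helper Lemmas}

The first lemma says that a fixed query cannot detect a link whose direction is random.

\begin{lemma}[A random link is invisible]\label{lem:hidden}
Let $\nu$ be $A-\phi$ or $b$. Let $h$ be the component of $\nu/\phi$ that is orthogonal in $L^2(\phi)$ to all polynomials of degree at most $2k+1$. Let $u=(v,-\tilde v)/\sqrt2$, where $v,\tilde v$ are independent and uniform on the unit sphere of $\R^n$. Then for every fixed $\psi:\R^{2n}\to[-1,1]$,
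\[
\E_u\Big(\E_{g\sim\mathcal N(0,I)}\big[\psi(g)\,h(\ip ug)\big]\Big)^q\le\sqrt2\,\tau_0^q .
\]
\end{lemma}

\begin{proof}
Write $h_u=h(\ip u\cdot)$, and take inner products in Gaussian $L^2$. Let $u'$ be an independent copy of $u$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\E_u\ip\psi{h_u}^q=\ip{\psi^{\otimes q}}{\E_uh_u^{\otimes q}}\le\big(\E_{u,u'}\ip{h_u}{h_{u'}}^q\big)^{1/2}.
\end{equation}
Let $\mathsf H_l$ be the orthonormal Hermite polynomials and let $\rho=\ip u{u'}$. Then
\[
\ip{h_u}{h_{u'}}=\sum_{l\ge2k+2}\Big(\int\mathsf H_l\,\nu\Big)^2\rho^l .
\]
Mehler's formula states that $\sum_l\mathsf H_l(z)^2s^l=(1-s^2)^{-1/2}e^{sz^2/(1+s)}$. For $s=K^{-2}$ and $|z|\le K$ this is at most $3$. Since $\int|\nu|\le1$, we have $(\int\mathsf H_l\nu)^2\le\int\mathsf H_l^2|\nu|$. Therefore
\[
|\ip{h_u}{h_{u'}}|\le3(K^2|\rho|)^{2k+2}\qquad\text{whenever }|\rho|\le K^{-2}.
\]
Define $\delta\in(0,K^{-2})$ by $3(K^2\delta)^{2k+2}=\tau_0^2$. The inner product has absolute value at most $\tau_0^2$ when $|\rho|\le\delta$. In all cases its absolute value is at most $\int\nu^2/\phi\le1/\phi(K)\le e^{K^2}$.

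The overlap $\rho$ is the average of two independent overlaps of random unit vectors, each sub-Gaussian with variance proxy $1/n$. Thus $\Pr(|\rho|>\delta)\le2e^{-n\delta^2}$. By~\eqref{eq:n}, $n\delta^2\ge4qK^2\log(1/\tau_0)$. Hence
\[
\E\ip{h_u}{h_{u'}}^q\le\tau_0^{2q}+2e^{qK^2-n\delta^2}\le2\tau_0^{2q},
\]
and~\eqref{eq:cs} finishes the proof.
\end{proof}

Neighboring links share a hidden vector, so the rest of an example carries some information about $u_j$. The next lemma controls this dependence.

\begin{lemma}[Decoupling]\label{lem:decouple}
Let $\omega$ and $v$ be independent, and let $W(\omega,v)$ and $X(\omega,v)$ be nonnegative. Suppose that
\begin{itemize}
\item $\E_\omega W\le4$ for every $v$;
\item $W\le\overline W(\omega)$ for a function with $\E\overline W\le e^q$;
\item $\E_vX^q\le\eta^q$ for every $\omega$.
\end{itemize}
Then $\Pr_v\big(\E_\omega[WX]>30\eta\big)\le e^{-q}$.
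\end{lemma}

\begin{proof}
H\"older's inequality gives $(\E_\omega[WX])^q\le4^{q-1}\E_\omega[\overline WX^q]$. The mean of the right side over $v$ is at most $(4e\eta)^q$. Apply Markov's inequality and use $4e^2<30$.
\end{proof}

\paragraph{Truncated chains.}
Write a query as $\psi(x,\sigma Y)=\psi_0(x)+\sigma\psi_1(x)$, where $|\psi_0|,|\psi_1|\le1$. Let $\E_\circ$ denote expectation when \emph{all} latent vectors are independent standard Gaussians. Put $a=A/\phi$, and note that $0\le a\le1+1/\phi(K)\le e^{K^2}$. For $0\le t\le J-1$ define
\[
M_t=\prod_{i\le t}a(Z_i),\qquad
\mathsf E_t(\psi)=\E_\circ\Big[M_t\Big(\psi_0+\psi_1\sum_{i\le t}\beta(Z_i)+m\,\psi_1\sum_{i=t+1}^{J}Z_i\Big)\Big].
\]
Thus $\mathsf E_t$ keeps the first $t$ links and replaces each later link by the linear signal that it imitates. The functional $\mathsf E_{J-1}$ is the true expectation with $\theta$ in place of $\clip\theta$. By Lemma~\ref{lem:comparator},
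\begin{equation}\label{eq:clip}
|\E\psi-\mathsf E_{J-1}(\psi)|\le\tau/2 .
\end{equation}

\begin{lemma}[Telescoping]\label{lem:telescope}
For $0\le t\le J-1$,
\[
\mathsf E_t(\psi)=\E_\circ\Big[M_t\Big(\psi_0+\psi_1\sum_{i\le t}\beta(Z_i)+\frac m{\sqrt2}\,\psi_1\,\ip{v_{t+1}}{\xi_{t+1}}\Big)\Big].
\]
In particular, $\mathsf E_t$ depends only on $v_1,\dots,v_{t+1}$.
\end{lemma}

\begin{proof}
We have
\[
\sqrt2\sum_{i=t+1}^JZ_i=\ip{v_{t+1}}{\xi_{t+1}}+\sum_{i=t+2}^J\ip{v_i}{\xi_i-\zeta_i}.
\]
Under $\E_\circ$, for $i\ge t+2$, the vector $\xi_i-\zeta_i$ is centered and independent of $(x,g_1,\dots,g_t)$. So the last sum contributes nothing.
\end{proof}

From now on $v_1,\dots,v_J$ are independent and uniform on the sphere.

\begin{lemma}[One link per step]\label{lem:step}
Let $1\le t\le J$. Fix $v_1,\dots,v_{t-1}$ and a query $\psi$. With probability at least $1-(J-1)e^{-q}$ over $v_t,\dots,v_J$,
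\[
|\E\psi-\mathsf E_{t-1}(\psi)|\le\tau .
\]
\end{lemma}

\begin{proof}
Let $h_0=a-1$ and $h_1(z)=a(z)\beta(z)-mz$. By item~2 of Lemma~\ref{lem:link}, these are the two functions $h$ of Lemma~\ref{lem:hidden}. Fix $j$ with $t\le j\le J-1$, and put $V=\sum_{i<j}\beta(Z_i)+m\sum_{i>j}Z_i$. Directly from the definition,
\[
\mathsf E_j(\psi)-\mathsf E_{j-1}(\psi)=\E_\circ\Big[M_{j-1}\big(\psi_0h_0(Z_j)+V\psi_1h_0(Z_j)+\psi_1h_1(Z_j)\big)\Big].
\]
Let $\omega$ collect all latent vectors except $g_j$, with the standard Gaussian law. Neither $M_{j-1}$ nor $V$ involves $g_j$. Let $X$ be the largest of
\[
|\E_{g_j}\psi_0h_0(Z_j)|,\qquad|\E_{g_j}\psi_1h_0(Z_j)|,\qquad|\E_{g_j}\psi_1h_1(Z_j)|,
\]
where $g_j$ is standard Gaussian, and let $W=M_{j-1}(2+|V|)$. Then $|\mathsf E_j(\psi)-\mathsf E_{j-1}(\psi)|\le\E_\omega[WX]$.

We check the three hypotheses of Lemma~\ref{lem:decouple}. First, weighting by $M_{j-1}$ gives each $Z_i$ with $i<j$ the density $A$, so
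\[
\E_\omega W\le2+J\mu+m\sqrt J\le4 .
\]
Second, $|V|\le J+m\sqrt J\|\omega\|$. So $W\le\overline W:=e^{JK^2}(2+J+\|\omega\|)$, and $\E\overline W\le5d\,e^{JK^2}\le e^q$. Third, once $\omega$ is fixed, $\psi_0$ and $\psi_1$ are fixed bounded functions of $g_j$, while $u_j$ is still random. Lemma~\ref{lem:hidden} gives $\E_vX^q\le3\sqrt2\,\tau_0^q\le(3\tau_0)^q$.

Hence $|\mathsf E_j(\psi)-\mathsf E_{j-1}(\psi)|\le90\tau_0=\tau/(2J)$, except with probability $e^{-q}$. Sum over $j$ and add~\eqref{eq:clip}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:proof}

Take an optimizer with $T<J$ and fix its internal randomness. Consider the \emph{ideal run}, in which each query $\psi$ of step $t$ receives the answer $\mathsf E_{t-1}(\psi)$. By Lemma~\ref{lem:telescope} and induction, the queries of step $t$ depend only on $v_1,\dots,v_{t-1}$, and the output $\hat f$ depends only on $v_1,\dots,v_T$. Put
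\[
\hat\psi_1=\clip(\hat f/Y),\qquad \hat\psi=\sigma\hat\psi_1(x),
\]
and regard $\hat\psi$ as a query of step $T+1$. Lemma~\ref{lem:step} applies to each of these queries, and there are at most $TQ+1\le JQ$ of them.

We need one more estimate. Condition on $v_1,\dots,v_T$, and let $\omega$ collect all latent vectors except $\xi_{T+1}$. For fixed $\omega$, the vector $\E_{\xi_{T+1}}[\hat\psi_1\xi_{T+1}]$ has norm at most $1$ and does not depend on $v_{T+1}$. Its inner product with $v_{T+1}$ therefore has $q$-th moment at most $(q/n)^{q/2}$. Apply Lemma~\ref{lem:decouple} with $W=M_T$, and then use~\eqref{eq:n}. Except with probability $e^{-q}$,
\begin{equation}\label{eq:linear}
\big|\E_\circ[M_T\,\hat\psi_1\ip{v_{T+1}}{\xi_{T+1}}]\big|\le30\sqrt{q/n}\le30K^{-3}.
\end{equation}

By a union bound, all of these estimates hold with probability at least $1-J^2Qe^{-q}\ge9/10$. On that event, Lemma~\ref{lem:telescope}, item~3 of Lemma~\ref{lem:link} and~\eqref{eq:linear} give
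\[
Y\,\E\hat\psi\ \le\ Y\,\mathsf E_T(\hat\psi)+Y\tau\ \le\ \frac{YJ\mu}{\Lambda}+\frac{30\,Ym}{\sqrt2\,K^3}+Y\tau\ \le\ \frac{3\Delta}8 .
\]
Here the first term equals $\Delta/8$ by~\eqref{eq:Delta}. The second equals $30\sqrt2\,Y\sqrt J\,K^{-3}\Delta$, which is at most $\Delta/8$. The third is at most $Y\eps^2\le\eps\le\Delta/8$.

For every real $s$, inequality~\eqref{eq:robust} gives
\begin{equation}\label{eq:losslow}
\ell(s-y)\ge c_\ell+(Y-\sigma s)_+\ge c_\ell+Y-Y\sigma\clip(s/Y).
\end{equation}
Therefore $\Risk(\hat f)\ge c_\ell+Y-3\Delta/8$. With Lemma~\ref{lem:comparator} and~\eqref{eq:Delta},
\[
\Risk(\hat f)-\Risk(w^*)\ge\tfrac58\Delta-2\eps\ge3\eps .
\]

Now consider the following admissible rule. A query $\psi$ of step $t$ receives $\mathsf E_{t-1}(\psi)$ if this is within $B^{-1/2}$ of $\E\psi$, and receives $\E\psi$ otherwise. On the event above, the resulting run is the ideal run, because $\tau\le B^{-1/2}$. Averaged over the hidden vectors and its own randomness, the optimizer fails with probability at least $9/10$. Hence it fails with at least that probability on some fixed instance. \qed

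\paragraph{The hinge loss.}
The proof uses the loss only through~\eqref{eq:lossup} and~\eqref{eq:losslow}. Both hold for $(Y-\sigma s)_+$ with $c_\ell=0$. After dividing by $Y$, we obtain the same bound for the hinge loss $(1-\sigma f(x))_+$, with reference model $w^*/Y$ and accuracy $\eps/Y$.

\section{Upper Bound Analysis}\label{app:upper}

\subsection{Truncation}

Let $\ell$ be the log-cosh or Huber loss. Both are convex, and both $\ell$ and $\ell'$ are $1$-Lipschitz. Put
\[
D=2\kappa\sqrt d,\qquad \tilde x=x\,\mathbf 1\{\|x\|\le D\},\qquad F(w)=\E\,\ell(\ip w{\tilde x}-y).
\]
Our optimizers output $x\mapsto\ip w{\tilde x}$, whose risk is $F(w)$. Markov's inequality gives $\Pr(\|x\|>D)\le\eps^2/4$, and $\E\ip{w^*}x^2\le1$. By Cauchy--Schwarz, $F(w^*)\le\Risk(w^*)+\eps/2$. It therefore suffices to find $w$ with $F(w)\le F(w^*)+\eps/2$.

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{The local model.}
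Let $p=2k$. We have $\ell'=\tanh$, which is bounded by $1$ on $\R$ and by $\tan1<2$ on the strip $|\operatorname{Im}z|\le1$. Cauchy's estimate gives $|\ell^{(j)}|\le j!$ on $\R$ for all $j\ge1$. Define
\[
N(\delta)=\E\ip\delta{\tilde x}^p,\qquad
\Gamma_w(\delta)=\sum_{j=1}^{p-1}\frac1{j!}\E\big[\ell^{(j)}(\ip w{\tilde x}-y)\ip\delta{\tilde x}^j\big]+N(\delta).
\]
Since $p$ is even, $N^{1/p}$ is a seminorm. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
F(w+\delta)\le F(w)+\Gamma_w(\delta)\le F(w+\delta)+2N(\delta).
\end{equation}
The coefficient of degree $j$ in $\Gamma_w$ is the mean of a tensor with $d^j$ entries and Euclidean norm at most $D^p$. By Proposition~\ref{prop:mean}, one step with $2\sum_{j\le p}d^j\le4d^p$ queries yields polynomials $\widehat\Gamma_w$ and $\widehat N$ such that
\[
|\widehat\Gamma_w-\Gamma_w|\le\eta\quad\text{and}\quad|\widehat N-N|\le\eta\quad\text{on }\{\|\delta\|\le2\},\qquad
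\eta\lesssim(2D)^pB^{-1/2}.
\]
Set the step size
\[
\alpha=\Big(\frac{\eps}{12(3\sqrt p)^p}\Big)^{1/(p-1)},\qquad\text{so that}\qquad \frac1\alpha\lesssim\sqrt p\,\kappa^{1/(p-1)} .
\]
The assumption on $B$ ensures that $\eta\le\eps\alpha/12\le1$.

\paragraph{The method.}
Using the estimate $\widehat N$ from the first step, let
\[
\mathcal W=\{z:\ \|z\|\le1,\ \widehat N(z)\le p^{p/2}+1\}.
\]
This compact set contains $0$. It also contains $w^*$, because $N(w^*)\le p^{p/2}$. Every point of its convex hull has $N\le p^{p/2}+2\le(2\sqrt p)^p$. Start from $w_0=0$ and iterate
\[
z_t\in\arg\min_{z\in\mathcal W}\widehat\Gamma_{w_t}\big(\alpha(z-w_t)\big),\qquad
w_{t+1}=w_t+\alpha(z_t-w_t).
\]
Each iteration takes one serial step, since the minimization uses no data.

\paragraph{The rate.}
The iterates stay in the convex hull of $\mathcal W$, so $N(w^*-w_t)\le(3\sqrt p)^p$. By~\eqref{eq:taylor}, the choice of $z_t$, and the convexity of $F$,
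\begin{align*}
F(w_{t+1})&\le F(w_t)+\Gamma_{w_t}\big(\alpha(w^*-w_t)\big)+2\eta\\
&\le(1-\alpha)F(w_t)+\alpha F(w^*)+2(3\sqrt p\,\alpha)^p+2\eta .
\end{align*}
Also $F(0)-F(w^*)\le\E|\ip{w^*}x|\le1$. Unrolling the recursion,
\[
F(w_T)-F(w^*)\le e^{-\alpha T}+2(3\sqrt p)^p\alpha^{p-1}+\frac{2\eta}\alpha\le e^{-\alpha T}+\frac\eps3 .
\]
Taking $T=\lceil\alpha^{-1}\log(6\kappa)\rceil$ proves the theorem. \qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:plateau}]
The lower bound is Theorem~\ref{thm:lower} with $k=1$. For the upper bound we use a result of d'Aspremont~\cite{daspremont}. If $F$ is convex with $1$-Lipschitz gradient on the unit ball, and each gradient is known up to Euclidean error $\eta$, then $T$ steps of Nesterov's method minimize $F$ over the ball up to $O(T^{-2}+\eta)$. Our $F$ satisfies the hypothesis because $\E[\tilde x\tilde x^\top]\preceq I$. Proposition~\ref{prop:mean} provides each gradient in one step with $2d$ queries and $\eta\lesssim DB^{-1/2}$. For $B\ge C\kappa^4d$ and $T=O(\sqrt\kappa)$, the total error is at most $\eps/2$.
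\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:frontier}]
Let $B=Q=d^k$. Then $L\le(2k+2)\log d$, so $CL^2\le\sqrt d$ once $d$ exceeds a universal constant. Apply Theorem~\ref{thm:lower} with $k'=2k+52$ in place of $k$. Condition~\eqref{eq:budget} holds because $\kappa^{-26}d^{(k'+1)/2}\ge d^k$. Moreover, $3k'-1\le19k$ and $k'^4\log^{3/2}(B\kappa)\lesssim\log^7d$. This gives the lower bound.

For the upper bound, apply Theorem~\ref{thm:upper} with $k''=\lfloor k/12\rfloor$. Its requirements hold because $4d^{2k''}\le d^k$ and $\kappa^4(Cd\kappa^2)^{2k''}\le d^{8k''+4}\le d^k$. Finally, $2k''-1\ge k/24$ and $\sqrt{k''}\log\kappa\le\log^2d$.
\end{proof}

\end{document}
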